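# A Short Stability Proof for the Cascade Control of a Tethered UAV

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the stability result of Nicotra, Naldi and Garone for a planar aerial vehicle on a taut cable. For a sufficiently high attitude gain, an attainable setpoint of the taut cable model is asymptotically stable. It attracts every solution that stays in the range of the model, namely positive cable length and elevation in $[0,\pi]$. The proof rests on one scalar differential inequality and does not use the small gain theorem. The trajectory bound in the original statement is false as printed, and is proved here in a corrected form, for cable lengths in a given compact interval. The gain matrix keeps its form, the norms are weighted, and a winch term is added. This term is zero for a cable of fixed length and tends to zero as the attitude gain grows.

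## 1 INTRODUCTION

A tether can keep an Unmanned Aerial Vehicle (UAV) powered for long missions, and its tension lets the vehicle hover at a tilted attitude. It also couples the vehicle to a winch, and a stability analysis has to account for this coupling.

Nicotra, Naldi and Garone [1], extending [2], proposed a cascade controller for the planar taut cable model. Their main stability result is [1, Proposition 16]. Its proof combines a four-case study of the winch, a strict Lyapunov function for an outer loop with time-varying gains, an $\ell_1$ estimate for the inner loop, and the small gain theorem for input-to-state stable systems with restrictions. Later work on three-dimensional tethered flight [3] and on air-ground manipulation [4] also follows the small gain route.

This paper treats the attitude error as an additive perturbation of one fixed linear system. The inner loop reduces to a first-order complex equation. A weighted sum of the two errors then yields both convergence and the trajectory bound. The attitude error does not have to be confined along the trajectory, and the restriction that [1] places on the winch saturation for the small gain argument is no longer needed.

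One part of the original statement has to be changed. Its trajectory bound omits the effect of the winch and uses Euclidean norms, and the Appendix shows that each of these makes it false. Theorem 4 proves the stability claim, for all the original initial conditions whose solutions stay in the range of the model, together with the corrected bound. Numbering and comments refer to the arXiv version of [1].

The tools are classical. Weighted sums of slow and fast Lyapunov functions come from singular perturbation theory [5], which was applied to untethered UAVs in [6]. Estimating the square root of a quadratic Lyapunov function by comparison is a textbook method [7, Chapter 9]. Nested saturations are due to Teel [8], and the energy argument for the winch adapts the usual one for the saturated double integrator [9].

## 2 PRELIMINARIES

The Euclidean norm is written $\|\cdot\|$, and $\|\cdot\|_\infty$ is the essential supremum of a signal over its interval of definition. The saturation at level $\lambda$ is $\sigma_\lambda(x)=\operatorname{sign}(x)\min(|x|,\lambda)$. Differential relations hold almost everywhere.

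Besides Gronwall's inequality, two standard facts are used [7].

*Comparison.* Let $y\ge0$ be locally absolutely continuous with $\dot y\le-by+f$, where $b>0$ and $f\geq0$ is locally bounded. Then
$$y(t)\le e^{-bt}y(0)+\int_0^te^{-b(t-s)}f(s)\,ds .$$
In particular, $y\le y(0)+\|f\|_\infty/b$ and $\limsup y\le(\limsup f)/b$.

*LaSalle's principle.* Let a locally Lipschitz autonomous system have an equilibrium at the origin and a positive definite, radially unbounded $C^1$ function $V$ with $\dot V\le0$. If only the zero solution has $\dot V\equiv0$, the origin is globally asymptotically stable.

## 3 PROBLEM STATEMENT

### 3.1 System Modeling

Let $r$ be the cable length, $\alpha$ the elevation and $\theta$ the pitch. The taut cable model of [1] is
$$\ddot r=\frac{\rho}{\mathcal I}(u_3+\rho T),\qquad
\ddot\alpha=-\frac{2\dot r\dot\alpha+g\cos\alpha}{r}+\frac{u_1\cos(\alpha+\theta)}{mr},\qquad
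\ddot\theta=\frac{u_2}{\mathcal J},\tag{1}$$
with positive constants $m,g,\rho,\mathcal I,\mathcal J$ and cable tension
$$T=mr\dot\alpha^2-mg\sin\alpha+u_1\sin(\alpha+\theta)-m\ddot r.\tag{2}$$
As in [1], stability is a statement about (1). The constraint $T>0$ is treated afterwards.

Fix an attainable setpoint. This means that $\bar r>0$, $\bar\alpha\in[0,\pi]$, $\bar\theta\in(-\pi,\pi]$ and, for some thrust $\bar u_1\ge0$ and tension $\bar T>0$,
$$\bar u_1\cos(\bar\alpha+\bar\theta)=mg\cos\bar\alpha,\qquad
\bar u_1\sin(\bar\alpha+\bar\theta)=\bar T+mg\sin\bar\alpha.\tag{3}$$

### 3.2 Control Architecture

Write $\tilde r=r-\bar r$ and $\tilde\alpha=\alpha-\bar\alpha$. The winch torque $u_3$ of [1] imposes
$$\ddot r=-\sigma_{\lambda_1}\big(k_{Dr}\dot r+\sigma_{\lambda_2}(k_{Pr}\tilde r)\big).\tag{4}$$
For $u_T>0$, the thrust and the commanded attitude are
$$u_1=\sqrt{u_T^2+u_\alpha^2},\qquad \theta_C=\frac\pi2-\alpha-\arctan\frac{u_\alpha}{u_T},\tag{5}$$
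where
$$u_T=\bar T+mg\sin\alpha+m\ddot r,\qquad
u_\alpha=m(2\dot r\dot\alpha+g\cos\alpha)-mr(k_{P\alpha}\tilde\alpha+k_{D\alpha}\dot\alpha).\tag{6}$$
With $\tilde\theta=\theta-\theta_C$, the attitude loop [1, (34)] is
$$\ddot\theta=-\omega^2\tilde\theta-2\zeta\omega\dot\theta,\qquad \omega=\sqrt{k_{P\theta}},\quad\zeta\in(0,1).\tag{7}$$
All gains and saturation levels are positive, and $\lambda_1<\bar T/m$, as required in the design of (5) in [1, Proposition 13]. Angles are treated as real numbers.

By construction,
$$u_1\cos(\alpha+\theta_C)=u_\alpha,\qquad u_1\sin(\alpha+\theta_C)=u_T.\tag{8}$$
Moreover, $|\theta_C|<\pi$ when $\alpha\in[0,\pi]$. Comparing (8) with (3) gives $\theta_C=\bar\theta$ at the setpoint. Since $\theta_C$ is a continuous function of $(r,\dot r,\alpha,\dot\alpha)$, it suffices to study the origin in the coordinates
$$x_r=[\tilde r,\dot r]^T,\qquad x_\alpha=[\tilde\alpha,\dot\alpha]^T,\qquad x_\theta=[\tilde\theta,\dot\theta]^T.$$

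The model in [1] is posed for $r>0$ and $\alpha\in[0,\pi]$, which keeps $u_T$ positive. Here solutions are followed in a larger open set. Fix $\mu\in(0,\bar T-m\lambda_1)$ and let $\mathcal D=\{r>0,\ u_T>\mu\}$. The closed loop is locally Lipschitz on $\mathcal D$, and $\mathcal D$ contains the range of the model because
$$u_T\ge\bar T-m\lambda_1-mg\operatorname{dist}(\alpha,[0,\pi]).\tag{9}$$
A *solution* will always mean a maximal solution in $\mathcal D$.

### 3.3 Stability Objectives

Let $\nu\in(0,1)$ and $\tilde\theta_{\max}\in(0,\pi/2)$, and let $r_{\min}>0$ bound $r(t)$ from below. Proposition 16 of [1] assumes that $k_{P\theta}$ is sufficiently high and that
$$\lambda_1<\nu\,\frac{k_{D\alpha}k_{Dr}r_{\min}}2\,\frac{\cos\tilde\theta_{\max}}{1-\cos\tilde\theta_{\max}}.\tag{10}$$
It asserts asymptotic stability for initial conditions with $|\dot r(0)|\le\lambda_1/k_{Dr}$ and
$$\|x_\theta(0)\|+\gamma_{\rm In}\|x_\alpha(0)\|<(1-\gamma_{\rm In}\gamma_{\rm Out})\tilde\theta_{\max},\tag{11}$$
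together with the bound
$$\begin{bmatrix}\|x_\alpha\|_\infty\\ \|x_\theta\|_\infty\end{bmatrix}\le G\begin{bmatrix}\|x_\alpha(0)\|\\ \|x_\theta(0)\|\end{bmatrix},\qquad
G=\frac1{1-\gamma_{\rm In}\gamma_{\rm Out}}\begin{bmatrix}1&\gamma_{\rm Out}\\ \gamma_{\rm In}&1\end{bmatrix}.\tag{12}$$
The outer loop gain $\gamma_{\rm Out}$ is an unspecified finite constant, independent of $k_{P\theta}$. For the inner loop gain, the estimate given in [1] is adopted:
$$\gamma_{\rm In}=\frac1{\zeta\omega}.$$

The objective is to prove the stability claim and a valid form of (12). Fix $0<r_{\min}<\bar r<r_{\max}$. The hypothesis on the solution of the autonomous equation (4) is
$$|\dot r(0)|\le\lambda_1/k_{Dr},\qquad r(t)\in[r_{\min},r_{\max}]\quad\forall t\ge0.\tag{13}$$
By Proposition 1 below, every radial trajectory that stays positive lies in some interval of this kind.

The *data* are the setpoint, $\bar T$, $\mu$, $r_{\min}$, $r_{\max}$, and all model and control parameters other than $k_{P\theta}=\omega^2$. The letter $C$ stands for constants that depend only on the data.

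## 4 GROUND CONTROL

The commanded attitude depends on $\ddot r$, so the onboard analysis needs estimates of the radial motion up to the third derivative.

**Proposition 1.** *The origin of (4) is globally asymptotically stable, and*
$$|\dddot r|\le k_{Dr}|\ddot r|+k_{Pr}|\dot r|.\tag{14}$$
*In particular, $\dddot r\to0$. Under (13), $|\dot r|\le v:=\max(\lambda_1,\lambda_2)/k_{Dr}$ and $|\dddot r|\le j:=k_{Dr}\lambda_1+k_{Pr}v$.*

**PROOF.** Let $p(s)=\sigma_{\lambda_2}(k_{Pr}s)$. The energy $V=\frac12\dot r^2+\int_0^{\tilde r}\sigma_{\lambda_1}(p(s))\,ds$ is positive definite and radially unbounded. Since $\sigma_{\lambda_1}$ is nondecreasing,
$$\dot V=-\dot r\,\big[\sigma_{\lambda_1}(k_{Dr}\dot r+p(\tilde r))-\sigma_{\lambda_1}(p(\tilde r))\big]\le0 .$$
If $\dot V\equiv0$, the bracket vanishes identically. The motion is then that of the undamped oscillator $\ddot r=-\sigma_{\lambda_1}(p(\tilde r))$, so $\tilde r=0$ at some time. At that time the bracket equals $\sigma_{\lambda_1}(k_{Dr}\dot r)$, so $\dot r=0$ as well. LaSalle's principle therefore applies.

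Saturations are 1-Lipschitz, which gives (14). Finally, $|\ddot r|\le\lambda_1$, and $\dot r\ddot r<0$ whenever $|\dot r|>\lambda_2/k_{Dr}$. This gives the last two bounds. $\square$

## 5 ONBOARD CONTROL

This section derives one scalar inequality for each loop and then combines the two.

### 5.1 Outer Loop

By (1), (6) and (8),
$$\dot x_\alpha=Ax_\alpha+\begin{bmatrix}0\\ d\end{bmatrix},\qquad
A=\begin{bmatrix}0&1\\-k_{P\alpha}&-k_{D\alpha}\end{bmatrix},\qquad
d=\frac{u_1}{mr}\big[\cos(\alpha+\theta)-\cos(\alpha+\theta_C)\big].\tag{15}$$
Under (13), $u_1\le C(1+\|x_\alpha\|)$. Since the cosine is bounded and Lipschitz,
$$|d|\le C(1+\|x_\alpha\|)\min(|\tilde\theta|,1),\qquad
|\ddot\alpha|\le C\big(\|x_\alpha\|+\min(|\tilde\theta|,1)\big).\tag{16}$$

As $A$ is Hurwitz, one can fix $P=P^T\ge I$ and $a\in(0,1]$ with $A^TP+PA\le-6aP$. Given a scale factor $\ell\ge1$, to be chosen later, define the norm
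$$X=\ell\sqrt{x_\alpha^TPx_\alpha}\ \ge\ \ell\|x_\alpha\|.\tag{17}$$

**Proposition 2.** *Under (13), with $C$ independent of $\ell$ and $\omega$,*
$$\dot X\le-3aX+C(\ell+X)|\tilde\theta|.\tag{18}$$

**PROOF.** Equation (15) gives $\dot X\le-3aX+\ell\|P^{1/2}\|\,|d|$. Now insert (16) and (17). $\square$

### 5.2 Inner Loop

Let $\eta=\zeta+i\sqrt{1-\zeta^2}$, so that $|\eta|=1$ and $\eta^2=2\zeta\eta-1$. Define
$$z=\tilde\theta+\frac{\eta}{\omega}\dot\theta,\qquad Z=\frac{|z|}{\sqrt{1-\zeta^2}}.\tag{19}$$
Taking the imaginary parts of $z/\eta$ and $z$ shows that $Z\ge|\tilde\theta|$ and $Z\ge|\dot\theta|/\omega$. Thus $Z$ is a norm of $x_\theta$.

**Proposition 3.** *Under (13), with $C$ independent of $\ell$ and $\omega$,*
$$\dot Z\le-\zeta\omega Z+C\big(X/\ell+Z+|\dddot r|\big).\tag{20}$$

**PROOF.** Equation (7) becomes
$$\dot z=-\eta\omega z-\dot\theta_C,\tag{21}$$
so $\frac{d}{dt}|z|\le-\zeta\omega|z|+|\dot\theta_C|$. The gradient of $\arctan(u_\alpha/u_T)$ with respect to $(u_T,u_\alpha)$ has norm $1/u_1\le1/\mu$. Hence $|\dot\theta_C|\le|\dot\alpha|+(|\dot u_T|+|\dot u_\alpha|)/\mu$, where
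$$\begin{aligned}
\dot u_T/m&=g\dot\alpha\cos\alpha+\dddot r,\\
\dot u_\alpha/m&=(2\dot r-k_{D\alpha}r)\ddot\alpha+(2\ddot r-g\sin\alpha-k_{P\alpha}r-k_{D\alpha}\dot r)\dot\alpha-k_{P\alpha}\dot r\tilde\alpha .
\end{aligned}$$
The coefficients of $\tilde\alpha,\dot\alpha,\ddot\alpha$ are bounded by (13) and Proposition 1. Using (16),
$$|\dot\theta_C|\le C\big(\|x_\alpha\|+|\tilde\theta|+|\dddot r|\big),\tag{22}$$
and (20) follows. $\square$

### 5.3 Interconnection

The main result can now be stated. Condition (10) is not among its hypotheses.

**Theorem 4.** *Consider the closed loop (1)–(7), with an attainable setpoint and $\lambda_1<\bar T/m$. There exist $\ell$, $\gamma_{\rm Out}$ and $k^\star$, depending only on the data, such that for every $k_{P\theta}\ge k^\star$ one has $\gamma_{\rm In}\gamma_{\rm Out}\le1/2$ and the following statements hold.*

1. *Let a solution satisfy (13) and one of these two conditions:*

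   *(a) inequality (11) in the weighted norms, that is, $Z(0)+\gamma_{\rm In}X(0)<(1-\gamma_{\rm In}\gamma_{\rm Out})\tilde\theta_{\max}$;*

   *(b) inequality (11) as printed, or merely $\|x_\theta(0)\|<\tilde\theta_{\max}$, together with $\alpha(t)\in[0,\pi]$ for all $t\in[0,1]$.*

   *Then*
   $$\begin{bmatrix}\|X\|_\infty\\ \|Z\|_\infty\end{bmatrix}\le G\begin{bmatrix}X(0)\\ Z(0)+\delta\end{bmatrix},\qquad \delta=\ell^2\gamma_{\rm In}\|\dddot r\|_\infty.\tag{23}$$
   *The solution converges to the setpoint unless $u_T$ reaches $\mu$ in finite time, which can happen only after $\alpha$ has left $[0,\pi]$.*

2. *The setpoint is asymptotically stable.*

3. *Every solution with $r(t)>0$ and $\alpha(t)\in[0,\pi]$ for all $t\ge0$ converges to the setpoint, whatever its initial state.*

**PROOF.** Let $c\ge1$ be a constant that serves as $C$ in both (18) and (20). Write $\kappa=\zeta\omega=1/\gamma_{\rm In}$ and take
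$$\gamma_{\rm Out}=8c,\qquad \ell=8c^2/a,\qquad \kappa\ge\ell\max(2,j).\tag{24}$$
Then $8c\le\ell\le\kappa/2$, so $\gamma_{\rm In}\gamma_{\rm Out}\le1/2$.

*The basic estimate.* The conclusions of statement 1 will first be proved under (13) and
$$X(0)+\gamma_{\rm Out}Z(0)\le2\kappa.\tag{25}$$
To separate the effect of the winch, define $Y,h\ge0$ by
$$\dot Y=-\frac\kappa2Y+\frac c\ell X,\quad Y(0)=Z(0),\qquad\qquad
\dot h=-\frac\kappa2h+c|\dddot r|,\quad h(0)=0 .$$
By (20) and comparison, $Z\le Y+h$. Also $h\to0$ and $h\le\bar h:=2c\|\dddot r\|_\infty/\kappa$. The choices (24) give $c\bar h\le a$ and $\bar h\le\ell\bar h/a\le\delta$.

Let $W=X+8cY$. As long as $X\le3\kappa$, one has $4\kappa-\ell-X\ge\ell\ge8a$, and (18) yields
$$\dot W\le-(2a-ch)X-c(4\kappa-\ell-X)Y+c\ell h\le-aW+c\ell h.\tag{26}$$
During that time,
$$X\le W\le W(0)+c\ell\bar h/a\le2\kappa+\ell<3\kappa .$$
By continuity, $X$ never reaches $3\kappa$, so these estimates hold along the whole solution. Together with the equation for $Y$, they give
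$$\|X\|_\infty\le X(0)+\gamma_{\rm Out}\big(Z(0)+\delta\big),\qquad
\|Z\|_\infty\le Z(0)+\delta+\gamma_{\rm In}\|X\|_\infty .$$
Substitute the first inequality in the second and use $1+s\le1/(1-s)$ with $s=\gamma_{\rm In}\gamma_{\rm Out}$. This proves (23).

The state is thus bounded, and $r\ge r_{\min}$. The solution can end in finite time only if $u_T\to\mu$, which by (9) requires $\alpha$ to leave $[0,\pi]$. Otherwise (26) and $h\to0$ give $W\to0$, and hence $X,Z\to0$. Since $x_r\to0$, the solution converges to the setpoint.

It remains to reach (25) in each case.

*Statement 1.* Under (a), $X(0)+\gamma_{\rm Out}Z(0)\le\kappa\big(\gamma_{\rm In}X(0)+Z(0)\big)<2\kappa$.

Under (b), $Z(0)\le\pi/\sqrt{1-\zeta^2}$ because $\omega\ge1$. On $[0,1]$ one has $|\tilde\alpha|\le\pi$, so (16) gives $|\ddot\alpha|\le C(1+|\dot\alpha|)$. By the mean value theorem, $|\dot\alpha|\le\pi$ somewhere in $[0,1]$. Gronwall's inequality then gives $|\dot\alpha(0)|\le(1+\pi)e^C$. Thus $X(0)$ and $Z(0)$ are bounded in terms of the data, and (25) holds if $k^\star$ is large enough.

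*Statement 2.* Near the setpoint, (13) and (a) hold. By Proposition 1, the right-hand side of (23) tends to zero as the initial state tends to the setpoint. By (9), $u_T$ then stays away from $\mu$. Statement 1 gives both stability and convergence.

*Statement 3.* By Proposition 1, (13) holds with any sufficiently late instant as the initial time. At such instants $X$ is bounded in terms of the data, as shown in case (b). By (21), $w=z+\theta_C$ satisfies $\dot w=-\eta\omega(w-\theta_C)$. Since $|\theta_C|<\pi$, comparison gives $\limsup|w|\le\pi/\zeta$, and so $\limsup|z|\le\pi+\pi/\zeta$. Hence $Z$ is also eventually bounded in terms of the data. If $k^\star$ is large enough, (25) holds at a late instant, and the basic estimate applies from there. $\square$

**Remark 5.** The correction satisfies $\delta\le\ell^2j/(\zeta\sqrt{k_{P\theta}})$. If $x_r(0)=0$, then $\delta=0$ and (23) is exactly (12) in the norms $X,Z$. The exception in statement 1 can be ruled out from the initial state: by (9), it does not occur if the bound on $\|X\|_\infty$ is below $\ell(\bar T-m\lambda_1-\mu)/(mg)$. It never occurs if $\mu<\bar T-m(g+\lambda_1)$.

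**Remark 6.** The torque printed in [1, (33)] damps $\dot{\tilde\theta}$, whereas the loop analyzed there is (7). Theorem 4 covers both. With the printed torque, (21) becomes $\dot z=-\eta\omega z+\eta^2\dot\theta_C$. Since $|\eta|=1$, the proof is unchanged apart from taking $w=z-\eta^2\theta_C$. That loop is locally Lipschitz when $\dot\theta+2\zeta\omega\tilde\theta$ replaces $\dot\theta$ as a state.

## 6 CABLE TENSION

In [1], the trajectory bound serves to find initial conditions from which the cable stays taut. The corrected bound still does this for each setpoint.

**Corollary 7.** *In the setting of Theorem 4, there is $\Delta>0$ such that, for all sufficiently high $k_{P\theta}$, every solution with (13) and $X(0),Z(0)\le\Delta$ converges to the setpoint and has $T(t)>0$ for all $t\ge0$.*

**PROOF.** By (2), (6) and (8),
$$T=\bar T+mr\dot\alpha^2+u_1\big[\sin(\alpha+\theta)-\sin(\alpha+\theta_C)\big]\ge\bar T-C(1+X)Z.$$
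For small $\Delta$ and high $k_{P\theta}$, condition (a) holds and the right-hand side of (23) is as small as desired. Hence $T>0$, and Remark 5 gives convergence. $\square$

## 7 CONCLUSIONS

The stability of the cascade controller of [1] follows from an energy function for the winch and the single inequality (26). The argument removes condition (10), gives convergence of every solution that stays in the range of the model, and corrects the trajectory bound. The constants depend on the setpoint and on the range of cable lengths, and they have not been optimized. The waypoint algorithm of [1] has not been re-examined.

## APPENDIX: COUNTEREXAMPLES TO THE PRINTED BOUND

The following examples explain the differences between (12) and (23). They are not used in the proof of Theorem 4. Each satisfies (11) and (13), and $\lambda_1$ may be taken small enough for (10).

**A. The winch term cannot be dropped.** Let $\bar\alpha\ne\pi/2$. Take $x_\alpha(0)=x_\theta(0)=0$, $\dot r(0)=0$ and a small $\tilde r(0)\ne0$. For any norms, and any gains with $\gamma_{\rm In}\gamma_{\rm Out}<1$, (12) forces $x_\alpha\equiv x_\theta\equiv0$. Then $\theta_C=\theta$ is constant and $u_\alpha=mg\cos\bar\alpha\ne0$. By (5), $u_T$ is constant, and by (6) so is $\ddot r$. This is impossible, since $\ddot r(0)\neq0$ and $\ddot r\to0$.

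In the next two examples, $x_r\equiv0$, $\gamma_{\rm Out}$ is fixed, and $\omega\to\infty$.

**B. The Euclidean norm of $x_\theta$ cannot be kept.** Take $x_\alpha(0)=0$ and $x_\theta(0)=[\varepsilon,0]^T$, with $\varepsilon>0$ small. For large $\omega$, (12) would give $\|x_\theta\|_\infty\le2\varepsilon$ and $\|x_\alpha\|_\infty\le2\gamma_{\rm Out}\varepsilon$. The solution would then exist for all time, by (9). By (22), $|\dot{\tilde\theta}|\le K\varepsilon$ with $K$ independent of $\omega$. Hence $\tilde\theta\ge\varepsilon/2$ on $[0,1/(2K)]$, where (7) gives
$$\ddot\theta\le-(\omega^2/2-4\zeta\omega)\varepsilon .$$
For large $\omega$, this contradicts $|\dot\theta|\le2\varepsilon$.

**C. The Euclidean norm of $x_\alpha$ cannot be kept if $k_{P\alpha}\ne1$.** Take $x_\theta(0)=0$ and any small $x_\alpha(0)$, and measure $x_\theta$ by either $\|x_\theta\|$ or $Z$. Under (12), $x_\alpha$ would stay small and $\|\tilde\theta\|_\infty\to0$ as $\omega\to\infty$. By (15) and (16), $x_\alpha(t)\to e^{At}x_\alpha(0)$. The first row of (12) would then give $\|e^{At}\|\le1$ for all $t\ge0$, and hence $A+A^T\le0$. But $\det(A+A^T)=-(1-k_{P\alpha})^2<0$.
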